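\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{A note on the exact condition number of the mass-preconditioned Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short derivation of the condition number of the finite-difference
Dirichlet Laplacian multiplied by the finite element mass matrix, on a uniform
mesh of the unit interval, square or cube. In $d$ dimensions each eigenvalue is,
up to a constant, a product of $d+1$ positive numbers with a fixed sum. The
arithmetic--geometric mean inequality then locates both ends of the spectrum,
without derivatives and by the same argument for $d=1,2,3$. We recover the
result of Greif and He that the condition number improves by factors tending to
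$8/3$, $9/2$ and $2^9/3^4$ as the mesh is refined. Their formulas for a fixed
mesh are not always exact. We prove corrected formulas, and determine when the
original ones hold.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let the Poisson equation
\[
-\Delta u=f \quad\text{in } (0,1)^d, \qquad d\in\{1,2,3\},
\]
with Dirichlet boundary conditions, be discretized by centered differences with
$n$ interior points per direction and mesh size $h=1/(n+1)$. For $n=1$ there is
one unknown and all condition numbers equal $1$, so we assume $n\ge2$
throughout. Let $C=\frac12\operatorname{tridiag}(1,0,1)\in\mathbb R^{n\times n}$,
and let $C_j$ be the Kronecker product of $d$ factors, with $C$ in position $j$
and the identity elsewhere. The discrete Laplacian is
\begin{equation}\label{eq:A}
A_d=\frac{2}{h^2}\sum_{j=1}^d (I-C_j).
\end{equation}

Greif and He \cite{GHnote} proposed to precondition the conjugate gradient (CG)
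method for $A_d$ by multiplying by a scaled mass matrix $M_d$. Their
Theorem~2.1 gives the eigenvalues and the condition number of $M_dA_d$, and
their Theorem~2.2 deduces that the gain in the condition number tends to $8/3$,
$9/2$ and $2^9/3^4$ for $d=1,2,3$. The proof treats each dimension separately,
by finding the stationary points of a polynomial on $[-1,1]^d$ and examining the
boundary. The same method is applied to these polynomials in the multigrid
analyses \cite[Theorem~3.7]{GHvanka} and \cite[Theorem~3.1]{He}. We know of no
other proof.

That method finds extrema over a cube, whereas the eigenvalues are the values of
the polynomial on a finite grid. In \cite{GHnote} the extremal points are
rounded to the grid. This does not affect the three limits, but the resulting
formulas for the condition number are false for some $n$ in each dimension, and
for every even $n$ in 2D. They therefore cannot be proved as printed. We prove
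a corrected theorem for all $n\ge2$, which contains the printed formulas
whenever they are true.

Our argument rests on the identity
\[
\sum_{j=1}^d(2+x_j)+\sum_{j=1}^d(1-x_j)=3d.
\]
It says that the $d+1$ factors of an eigenvalue have a fixed sum. Two
applications of the arithmetic--geometric mean (AM--GM) inequality, one for each
end of the spectrum, then replace the stationary points, the boundary cases and
the rounding. The tools are classical, and are credited below. Our contribution
is their use in this problem and the exact formula that results.

Section~\ref{sec:convergence} contains the proof and the comparison with the
formulas of \cite{GHnote}. Section~\ref{sec:numerical} gives numerical examples,
and Section~\ref{sec:conc} comments on higher dimensions.

\section{Convergence analysis}
\label{sec:convergence}

The mass matrix of linear elements in 1D is
$M=\frac h6\operatorname{tridiag}(1,4,1)=\frac h3(2I+C)$, and the preconditioner
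of \cite{GHnote} is
\begin{equation}\label{eq:M}
M_d=h^{2-d}M^{\otimes d}=\frac{h^2}{3^d}\prod_{j=1}^d(2I+C_j).
\end{equation}
We write $\kappa$ and $\kappa_p$ for the spectral condition numbers of $A_d$ and
$T_d=M_dA_d$.

We use AM--GM in its weighted form \cite[Chapter~II]{HLP}: if $x_i>0$,
$\alpha_i\ge0$ and $\sum\alpha_i=1$, then
$\prod x_i^{\alpha_i}\le\sum\alpha_ix_i$. The following consequence is an
instance of the single-crossing criterion in the theory of majorization
\cite{KN,MOA}. We prove it directly.

\begin{lemma}\label{lem:amgm}
Let $0<a<b$. Suppose that $y_0,\dots,y_d>0$ and $z_0,\dots,z_d\in[a,b]$ have the
same sum, and that $y_j\in(a,b)$ for at most one index $j$. Then
$y_0\cdots y_d\le z_0\cdots z_d$.
\end{lemma}

\begin{proof}
Sort both lists in nondecreasing order. There is an index $p$ such that
$y_j\le a$ for $j<p$ and $y_j\ge b$ for $j>p$. Since the sums agree,
\[
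\sum_{j=0}^d\Bigl(\frac{y_j}{z_j}-1\Bigr)
=\sum_{j=0}^d(y_j-z_j)\Bigl(\frac1{z_j}-\frac1{z_p}\Bigr).
\]
No term on the right is positive, because $y_j\le z_j\le z_p$ for $j<p$ and
$y_j\ge z_j\ge z_p$ for $j>p$. The numbers $y_j/z_j$ thus have mean at most $1$,
and by AM--GM their product is at most $1$.
\end{proof}

To state the theorem, put
\[
c=\cos(\pi h),\qquad Y=\{2+\cos(\pi hk):k=1,\dots,n\},\qquad \mu=\frac{3d}{d+1}.
\]
The extreme elements of $Y$ are $2-c\le\frac32$ and $2+c\ge\frac52$, while
$\mu\in\{\frac32,2,\frac94\}$. Hence $Y$ has consecutive elements $a,b$ with
$a\le\mu<b$. Division with remainder defines $m$ and $s$ by
\begin{equation}\label{eq:ms}
(d+1)(\mu-a)=m(b-a)+(s-a),\qquad m\in\{0,\dots,d\},\quad a\le s<b.
\end{equation}
The equation in \eqref{eq:ms} can also be written $(d-m)a+mb+s=3d$.

\begin{theorem}\label{thm:main}
Let $d\in\{1,2,3\}$ and $n\ge2$. The matrix $T_d$ is symmetric positive
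definite, with eigenvalues
\begin{equation}\label{eq:eigs}
\frac{2}{3^d}\Biggl(\prod_{j=1}^d\bigl(2+\cos(\pi hk_j)\bigr)\Biggr)
\sum_{j=1}^d\bigl(1-\cos(\pi hk_j)\bigr),\qquad k_j\in\{1,\dots,n\}.
\end{equation}
With $g(y)=d\,y^d(3-y)$, its condition number is
\begin{equation}\label{eq:kp}
\kappa_p=\frac{a^{d-m}\,b^m\,s}{\min\{g(2-c),\,g(2+c)\}}.
\end{equation}
The denominator equals $g(2+c)=d(2+c)^d(1-c)$ if and only if $d\le2$ or $n\ge6$.
\end{theorem}

\begin{proof}
We start from the classical sine basis (see, e.g., \cite{LRT}). The identity
$\sin((i-1)\theta)+\sin((i+1)\theta)=2\cos\theta\sin(i\theta)$ shows that
$(\sin(\pi hki))_{i=1}^n$ is an eigenvector of $C$ with eigenvalue
$\cos(\pi hk)$, for $k=1,\dots,n$. These eigenvalues are distinct and $C$ is
symmetric, so the Kronecker products of these vectors form an orthogonal
eigenbasis for all the $C_j$. By \eqref{eq:A} and \eqref{eq:M}, the first
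assertion follows. Apart from the constant $2/3^d$, the eigenvalues are thus the
products
\[
P=y_0y_1\cdots y_d,\qquad y_1,\dots,y_d\in Y,\qquad y_0=3d-\sum_{j=1}^dy_j>0.
\]

\emph{The largest product.} Taking $m$ of $y_1,\dots,y_d$ equal to $b$ and the
others equal to $a$ gives $y_0=s$, so all $d+1$ factors lie in $[a,b]$. In any
other choice the factors have the same sum $3d$, and only $y_0$ can lie in
$(a,b)$. By Lemma~\ref{lem:amgm}, $\max P=a^{d-m}b^ms$.

\emph{The smallest product.} For $j\ge1$ write $y_j=(1-t_j)(2-c)+t_j(2+c)$ with
$t_j\in[0,1]$, and let $t$ be the mean of $t_1,\dots,t_d$. Then
$y_0=(1-t)\,d(1+c)+t\,d(1-c)$. Applying AM--GM to each of these $d+1$ convex
combinations and multiplying gives
\[
P\ \ge\ g(2-c)^{1-t}\,g(2+c)^{t}\ \ge\ \min\{g(2-c),\,g(2+c)\}.
\]
The values $g(2\pm c)$ are attained at $y_1=\dots=y_d=2\pm c$. This proves
\eqref{eq:kp}.

Finally, $g(2-c)-g(2+c)$ equals $2c$, $4c^3$ and $6c(5c^2-4)$ for $d=1,2,3$,
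respectively. The last assertion follows from
$\cos^2(\pi/6)=\frac34<\frac45<\cos^2(\pi/7)=0.811\ldots$.
\end{proof}

The limiting gains found in \cite{GHnote} now follow.

\begin{theorem}\label{thm:ratio}
Let $d\in\{1,2\}$ and $n\ge2$, or let $d=3$ and $n\ge6$. Then the ratio
$r_d=\kappa/\kappa_p$ satisfies
\begin{equation}\label{eq:ratio}
r_d=\frac{d(1+c)(2+c)^d}{a^{d-m}\,b^m\,s},\qquad
\lim_{h\to0}r_d=\frac{2d\,3^d}{\mu^{d+1}}=\frac{2(d+1)^{d+1}}{3\,d^d}.
\end{equation}
The limit is $8/3$ in 1D, $9/2$ in 2D and $2^9/3^4$ in 3D.
\end{theorem}

\begin{proof}
In the same basis, $A_d$ has eigenvalues $2h^{-2}\sum_j(1-\cos(\pi hk_j))$, so
$\kappa=(1+c)/(1-c)$. Divide this by \eqref{eq:kp}. As $h\to0$ we have $c\to1$
and $a,b,s\to\mu$, since $s,\mu\in[a,b]$ and $b-a\le\pi h$.
\end{proof}

This completes the proof of the main results. We next relate them to the three
formulas for $\kappa_p$ in \cite[Theorem~2.1]{GHnote}, which in our notation
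read
\begin{equation}\label{eq:printed}
\widetilde\kappa_p=\frac{g(w)}{g(2+c)},\qquad
w=2+\cos\Bigl(\pi h\Bigl\lfloor\frac{\arccos(\mu-2)}{\pi h}\Bigr\rfloor\Bigr).
\end{equation}
Here $\mu-2=-\frac12,0,\frac14$ for $d=1,2,3$, and $w$ is the least element of
$Y$ with $w\ge\mu$.

\begin{corollary}\label{cor:printed}
Let $d\in\{1,2,3\}$ and $n\ge2$. Then $\widetilde\kappa_p\le\kappa_p$, with
equality if and only if both of the following hold:
\[
\text{\rm(i)}\ \ d(3-w)\ge a;\qquad\qquad
\text{\rm(ii)}\ \ d\le2\ \text{ or }\ n\ge6.
\]
Moreover, $\kappa_p/\widetilde\kappa_p=1+O(h^2)$ as $h\to0$.
\end{corollary}

\begin{proof}
Both $g(w)$ and $g(2+c)$ are values of $P$. Hence
$\widetilde\kappa_p\le\kappa_p$, with equality exactly when they are the largest
and the smallest value. The condition for the smallest is (ii). For the largest,
write $g(w)=w^d\sigma$ with $\sigma=d(3-w)\le\mu$. If $\sigma\ge a$, all factors
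lie in $[a,b]$, and $g(w)$ is maximal by Lemma~\ref{lem:amgm}. If $\sigma<a$,
then $w\ne\mu$, so $w=b$, and changing $y_1$ from $b$ to $a$ increases $P$ by
$b^{d-1}(b-a)(a-\sigma)>0$.

Each of $g(w)$ and $a^{d-m}b^ms$ is a product of $d+1$ numbers $\mu+O(h)$ with
mean $\mu$. The first-order terms cancel, so both equal $\mu^{d+1}+O(h^2)$. The
denominators in \eqref{eq:kp} and \eqref{eq:printed} agree for $n\ge6$, which
gives the last assertion.
\end{proof}

The consequence for CG is the one drawn in \cite{GHnote}. After $k$ steps, the
relative error in the energy norm is at most
$2\bigl((\sqrt\kappa-1)/(\sqrt\kappa+1)\bigr)^k$, with $\kappa_p$ replacing
$\kappa$ in the preconditioned method \cite{Saad}. For a fixed tolerance
$\epsilon\in(0,1)$ and $h\to0$, this bound reaches $\epsilon$ at
$k\sim\frac12\sqrt\kappa\,\log(2/\epsilon)$. The number of steps required by the
bound is therefore divided asymptotically by $\sqrt{r_d}$, which is about $2.12$
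in 2D and $2.51$ in 3D.

\section{Numerical examples}
\label{sec:numerical}

The need for a correction can be seen with $d=2$ and $n=2$. By \eqref{eq:eigs},
the eigenvalues of $T_2$ are $25/18$, $3/2$, $5/3$ and $5/3$. Hence
$\kappa_p=6/5$, whereas \eqref{eq:printed} gives $1$.

More generally, in 2D we have $a=s=2$ and $m=0$ for odd $n$. For even $n$ we
have $a=2-\sin(\pi h/2)$, $b=2+\sin(\pi h/2)$, $m=1$ and $s=2$. Thus
\[
\kappa_p=\frac{4}{(2+c)^2(1-c)}\quad(n\text{ odd}),\qquad
\kappa_p=\frac{4-\sin^2(\pi h/2)}{(2+c)^2(1-c)}\quad(n\text{ even}).
\]
For even $n$, condition (i) of Corollary~\ref{cor:printed} fails, because
$2(3-w)=2-2\sin(\pi h/2)<a$. It also fails in 1D for $n=3$, where
$3-w=1<a=2-1/\sqrt2$.

Table~\ref{tab:kp} compares \eqref{eq:kp} and \eqref{eq:printed} with the
condition numbers computed numerically in \cite[Table~1]{GHnote}. Formula
\eqref{eq:kp} reproduces all nine reported values, while \eqref{eq:printed}
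differs from five of them.

\begin{table}[ht]
\centering
\caption{The condition number of $T_d$: the two formulas and the reported values.}
\label{tab:kp}
\medskip
\begin{tabular}{cccrrr}
\hline
$d$ & $n$ & $m$ & formula \eqref{eq:kp} & formula \eqref{eq:printed}
& computed in \cite{GHnote}\\
\hline\hline
1 & 8  & 0 & 12.6914  & 12.6914  & 12.6914\\
  & 16 & 1 & 44.2414  & 44.2414  & 44.2414\\
  & 32 & 0 & 165.8836 & 165.8836 & 165.8836\\
\hline
2 & 8  & 1 & 7.6173   & 7.4915   & 7.6173\\
  & 16 & 1 & 26.3451  & 26.2276  & 26.3451\\
  & 32 & 1 & 98.3943  & 98.2802  & 98.3943\\
\hline
3 & 8  & 0 & 5.5393   & 5.0993   & 5.5393\\
  & 16 & 3 & 18.8900  & 18.8900  & 18.8900\\
  & 32 & 0 & 70.1771  & 69.6769  & 70.1771\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}
\label{sec:conc}

The three constants of Greif and He come from one fact: a product of $d+1$
positive numbers with sum $3d$ is largest when the numbers are equal.
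Lemma~\ref{lem:amgm} carries this fact over to the grid, and so gives the exact
largest eigenvalue along with its limit.

The argument also applies in any fixed dimension $d\ge4$, with $A_d$ and $M_d$
defined by \eqref{eq:A} and \eqref{eq:M}. The proof of \eqref{eq:kp} needs only
$2-c\le\mu<2+c$, which holds for all sufficiently small $h$. Since
$g(2+c)\to0$ and $g(2-c)\to2d$, the denominator is eventually $g(2+c)$, and the
limit in \eqref{eq:ratio} remains valid.

\end{document}
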